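# Fundamental limitations on the control of systems with bounded volume contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindberg and Pates showed that the optimal $H_2$ and $H_\infty$ levels of a strictly proper linear lossless process are $\sqrt{2\operatorname{tr}(CB)}$ and $\sqrt2$. We show that, as lower bounds, these limits need neither linearity nor conservation of energy. For a process $\dot x=f(x)+B(u+w_u)$ with output $h(x)$, we give closed-form bounds in terms of constants $\delta\ge0$ and $\beta>0$ such that $\operatorname{div}f\ge-\delta$ and $\operatorname{div}(Bh)\ge\beta$. They cover nonlinear, time-varying controllers and are best possible for every $\delta$ and $\beta$. The $H_2$ bound assumes a polynomially growing model, a Gaussian initial state, finite moments and subexponential mean-square growth. The $H_\infty$ bound assumes a start at an equilibrium without hidden unstable modes. In the minimal linear problem, up to an orthogonal change of output, the bounds are attained exactly by lossless systems with equal damping added at every port. For nonlinear swing equations with lossy lines and equal damping, we determine the $H_2$ limit up to an additive constant independent of the inertias.

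***Keywords:*** Optimal control, Nonlinear systems, Power systems

## I. Introduction

Lossless models conserve energy. When they are linear or canonically Hamiltonian, they also conserve volume in state space. The second property is more durable. In the swing equations, for example, line resistance breaks the energy balance but does not change the divergence of the vector field. A performance limit derived from volume can therefore apply to models for which no storage function is available.

We consider the following nonlinear version of the problem of Lindberg and Pates [1], without a direct term.

**Problem 1.** Let
$$
\dot x=f(x)+B(u+w_u),\qquad z=\begin{bmatrix}h(x)\\u\end{bmatrix},\qquad y=h(x)+w_y, \tag{1}
$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and $B$ is constant. The maps $f,h$ are $C^1$, with Jacobians bounded by a multiple of $(1+|x|)^{\ell-1}$ for some $\ell\ge1$.

*The $H_2$ case.* The disturbances are white noises, so that (1) means
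$$
dx=(f(x)+Bu)\,dt+B\,dW_u,\qquad d\eta=h(x)\,dt+dW_y,\qquad \eta_0=0. \tag{2}
$$
Here $(W_u,W_y)$ is a standard Brownian motion and $x_0$ is an independent nondegenerate Gaussian vector. Weak solutions are allowed. A controller is admissible if $u$ is progressively measurable for the filtration $\mathcal Y_t$ generated by $\eta$, if $\mathbb E\int_0^T|u|^2dt$ and $\sup_{t\le T}\mathbb E|x_t|^{2\ell}$ are finite for every $T$, and if $\limsup_{T\to\infty} T^{-1}\log\mathbb E|x_T|^2\le0$. Find
$$
\gamma^*_{H_2}=\inf_{\text{admissible}}\ \limsup_{T\to\infty}\Big(\frac1T\,\mathbb E\int_0^T|z|^2dt\Big)^{1/2}.
$$

*The $H_\infty$ case.* Let $x(0)=0$. A controller is any causal map from $y$ to $u$ such that, for every $T$ and every $w=(w_u,w_y)\in L_2[0,T]$, the loop has a unique solution with $u\in L_2[0,T]$. Find the infimum $\gamma^*_{H_\infty}$ of those $\gamma$ for which some controller gives $\|z\|_{L_2[0,T]}\le\gamma\|w\|_{L_2[0,T]}$ for all $T$ and $w$.

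For a stable linear time-invariant (LTI) loop, these criteria are the usual norms of the closed-loop transfer function $T_{zw}$. For controllable linear lossless processes without a direct term, the optimal norms are $\sqrt{2\operatorname{tr}(CB)}$ and $\sqrt2$ [1]. Our main result, Theorem 1, replaces linearity and losslessness by two scalar inequalities,
$$
\operatorname{div}f(x)\ge-\delta,\qquad \operatorname{div}(Bh)(x)\ge\beta . \tag{3}
$$
For a linear process these read $\operatorname{tr}A\ge-\delta$ and $\operatorname{tr}(CB)\ge\beta$. When $\delta=0$ the theorem gives $\gamma^*_{H_2}\ge\sqrt{2\beta}$ and, about an equilibrium without hidden unstable modes, $\gamma^*_{H_\infty}\ge\sqrt2$. When $\delta>0$ it gives the largest possible reduction of these limits. Theorem 2 supplies a converse to the result of [1] and extends its exact $H_\infty$ value to a class of nonlinear lossless processes.

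Condition (3) can often be checked by inspection. In Section III we use it to show that the dependence on the harmonic mean of the inertias, found in [1] for a linearised lossless network, persists under nonlinear power flows and line losses. We also quantify the effect of unequal damping.

The closest earlier results solve structured linear problems exactly. They cover lossless systems [1], [2], classes of passive reciprocal networks [3], and uniformly damped mass-spring systems [4]. We do not claim the $H_2$ value for that last class as new. Information-theoretic limits for wider classes of processes appear in [5]–[7]. In particular, Pacelli and Theodorou [7] bound the cost of every causal controller for general discrete-time nonlinear models. Their bound is evaluated numerically and is not tight in their scalar LQG example. Ours requires the structure (1), but is explicit and attained.

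Our methods also have precedents. The entropy balance of a filter goes back to Mayer-Wolf and Zakai [8], and is interpreted thermodynamically in [9], [10]. The new step in our $H_2$ proof is to combine the conditional and unconditional entropy balances in one completion of squares, which removes the need for an energy identity. The smoothing argument follows the commutator idea of DiPerna and Lions [11]. The remaining proofs use storage functions [12], the matrix inequalities of $H_\infty$ synthesis [13], comparison with the linearisation [14], and closed-loop balancing [15], [16].

## II. Fundamental limitations

For real $\tau$, define
$$
\sigma(\tau)=\sqrt{1+\tau^2}-\tau,\qquad \Phi(\tau)=\sigma(\tau)+\sigma(\tau)^3,\qquad \Gamma(\tau)=\sqrt{2+\tau^2}-\tau . \tag{4}
$$
Then $1/\sigma-\sigma=2/\Gamma-\Gamma=2\tau$, with $\Phi(0)=2$ and $\Gamma(0)=\sqrt2$. The function $\sigma$ is positive, decreasing and strictly convex, and hence so is $\Phi$.

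**Theorem 1.** Let $\delta\ge0$, $\beta>0$ and $\tau=\delta/\beta$.

(a) If (3) holds for all $x$, then
$$\gamma^*_{H_2}\ge\sqrt{\beta\,\Phi(\tau)}.$$

(b) Suppose that $f(0)=0$, $h(0)=0$, and (3) holds at $x=0$. If the linearisation at $0$ has no uncontrollable or unobservable mode in the open right half-plane, then
$$\gamma^*_{H_\infty}\ge\Gamma(\tau).$$

**Theorem 2.** (a) Let $f(x)=Ax$ and $h(x)=Cx$, where $(A,B,C)$ is minimal, $\operatorname{tr}A\le0$, and $CB$ is symmetric, positive semidefinite and nonzero. Put $\delta=-\operatorname{tr}A$, $\beta=\operatorname{tr}(CB)$ and $\tau=\delta/\beta$. With infima taken over stabilising LTI controllers, the following are equivalent:

1. $\inf\|T_{zw}\|_{H_2}=\sqrt{\beta\,\Phi(\tau)}$.
2. $\inf\|T_{zw}\|_{H_\infty}=\Gamma(\tau)$.
3. There is a $P\succ0$ such that
$$PA+A^{\mathsf T}P=-2\tau C^{\mathsf T}C,\qquad PB=C^{\mathsf T}. \tag{5}$$

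(b) Suppose that $f(0)=0$, $B\ne0$, and (1) has no finite escape time under locally square-integrable inputs. Let $H\ge0$ be $C^2$, with $H(0)=0$ and $\nabla^2H(0)\succ0$, and suppose that for some $\tau\ge0$,
$$\nabla H^{\mathsf T}f=-\tau|h|^2,\qquad h=B^{\mathsf T}\nabla H. \tag{6}$$
Then $\gamma^*_{H_\infty}=\Gamma(\tau)$, and the control law $u=-\Gamma(\tau)y$ is optimal.

**Remark 1.** Conditions (5) and (6) describe a lossless system with damping $\tau$ added at every port. The process $\beta/(s+\delta)$ satisfies (5), so neither bound can be improved for any $\delta$ and $\beta$. Multiplying $h$ by an orthogonal matrix leaves both optimal values unchanged. By polar decomposition, assuming that $CB$ is symmetric and positive semidefinite is therefore only a normalisation.

**Remark 2.** The $H_2$ formula of [1] also permits a skew-symmetric direct term $D$. Theorem 1 does not cover this case, and would be false there. In the setup of [1], take $A=\operatorname{diag}(-a,-a,2a)$, $B=C=I$, and let $D_{12}=-D_{21}=d$ be the only nonzero entries of $D$. On the first two states both Riccati solutions equal $\sigma(a(1+d^2))I$, and these states contribute at most $4\sigma(a(1+d^2))$ to the squared optimum. As $d\to\infty$ the total tends to $\Phi(-2a)$. This is close to $2$ for small $a>0$, although $\operatorname{tr}A=0$ and $2\operatorname{tr}(CB)=6$.

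### Proof of Theorem 1

***The $H_2$ case:*** Fix an admissible controller and a horizon $T$. For vector processes write
$$\langle a,b\rangle=\frac1T\,\mathbb E\int_0^Ta_t^{\mathsf T}b_t\,dt,\qquad \|a\|^2=\langle a,a\rangle .$$
Set $h_t=h(x_t)$, $\hat h_t=\mathbb E[h_t\mid\mathcal Y_t]$, $e_t=h_t-\hat h_t$ and $g_t=f(x_t)+Bu_t$. All have finite norm by admissibility. We treat two filtrations together: $\mathcal G^0_t$ is trivial, and $\mathcal G^1_t=\mathcal Y_t$.

*Step 1: existence of densities.* Let $U_t=W_{u,t}+\int_0^tu\,ds$. The pair $(U,\eta)$ is a Brownian motion plus an adapted drift that is almost surely square integrable. Apply Girsanov's theorem after stopping the drift. It follows that the law of $(x_0,U,\eta)$ on $[0,t]$ is absolutely continuous with respect to the product of Lebesgue measure and two Wiener measures.

For a fixed continuous path $U$, the equation $x_t=x_0+\int_0^tf(x)\,ds+BU_t$ is an ordinary differential equation for $x-BU$. Its solution map $x_0\mapsto x_t$ is a $C^1$ diffeomorphism between open sets, so preimages of null sets are null. By Fubini's theorem, the law of $(x_t,\eta)$ is absolutely continuous with respect to the product of Lebesgue and Wiener measure. Thus $x_t$ has a conditional density $p^i_t$ given $\mathcal G^i_t$, for $i=0,1$.

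*Step 2: smoothing.* Let $\kappa$ be the probability density on $\mathbb R^n$ proportional to $\exp(-\sqrt{1+|\xi|^2})$. It satisfies $|\nabla\kappa|\le\kappa$, and its Hessian has operator norm at most $\kappa$. Let $\zeta$ have density $\kappa$ and be independent of everything else. For $0<\varepsilon\le1$, put $\kappa_\varepsilon=\varepsilon^{-n}\kappa(\cdot/\varepsilon)$ and
$$
x^\varepsilon_t=x_t+\varepsilon\zeta,\qquad \rho^i_t=\kappa_\varepsilon*p^i_t,\qquad q^i_t=(\nabla\log\rho^i_t)(x^\varepsilon_t),\qquad s^i_t=B^{\mathsf T}q^i_t .
$$
Here $\rho_t^i>0$ is the conditional density of $x^\varepsilon_t$. Differentiating the convolution gives
$$
\varepsilon q^i_t=\mathbb E\big[(\nabla\log\kappa)(\zeta)\mid\mathcal G^i_t,\,x^\varepsilon_t\big].
$$
Hence $|\varepsilon q^i_t|\le1$, $\mathbb E[q^1_t\mid\mathcal Y_t]=0$ and $\mathbb E[q^1_t\mid x^\varepsilon_t]=q^0_t$. For every $\mathcal Y$-adapted process $a$ of finite norm, we therefore have
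$$
\langle a,s^1\rangle=\langle a,e\rangle=0,\qquad \langle s^0,s^1\rangle=\|s^0\|^2. \tag{7}
$$

Since $\int\nabla\kappa=0$,
$$
\mathbb E\big[|\varepsilon q^i_t|\mid\mathcal G^i_t\big]=\|\varepsilon\nabla\rho^i_t\|_{L_1}\le\int|\nabla\kappa(\xi)|\;\|p^i_t(\cdot-\varepsilon\xi)-p^i_t\|_{L_1}\,d\xi .
$$
The right side tends to zero as $\varepsilon\to0$, by continuity of translation in $L_1$. Bounded convergence gives $\|\varepsilon q^i\|\to0$.

Let $F$ be either $f$ or $Bh$. The growth and moment assumptions bound $\|\varepsilon^{-1}(F(x^\varepsilon)-F(x))\|$ uniformly in $\varepsilon$. By Cauchy–Schwarz, $\langle F(x^\varepsilon)-F(x),q^i\rangle\to0$. Integrating by parts in $\langle F(x^\varepsilon),q^i\rangle$ then gives
$$
\langle F(x),q^i\rangle=-\frac1T\,\mathbb E\int_0^T\operatorname{div}F(x^\varepsilon_t)\,dt+o(1).
$$
Throughout, $o(1)$ refers to $\varepsilon\to0$ with $T$ fixed. By (3), there is a number $\beta_\varepsilon\ge\beta$, the same for $i=0$ and $i=1$, such that
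$$
\langle f(x),q^i\rangle\le\delta+o(1),\qquad \langle h,s^i\rangle=-\beta_\varepsilon+o(1). \tag{8}
$$

*Step 3: two entropy balances.* We use the filtering equation of Fujisaki, Kallianpur and Kunita [17], [18, Thm. 8.1] in the following form. The innovation $\nu_t=\eta_t-\int_0^t\hat h\,ds$ is a $\mathcal Y$-Brownian motion. Suppose that $\psi$ is bounded and $d\psi=\alpha\,dt+\vartheta^{\mathsf T}dW_u$, with $\alpha,\vartheta$ of finite norm. Then
$$d\,\mathbb E[\psi_t\mid\mathcal Y_t]=\mathbb E[\alpha_t\mid\mathcal Y_t]\,dt+\mathbb E[\psi_te_t\mid\mathcal Y_t]^{\mathsf T}d\nu_t .$$

Take $\psi_t=\kappa_\varepsilon(\xi-x_t)$. Use this equation when $i=1$, and take expectations when $i=0$. Dropping the index $i$, we obtain
$$
d\rho_t(\xi)=\operatorname{div}\big(\tfrac12BB^{\mathsf T}\nabla\rho_t-j_t\big)(\xi)\,dt+k_t(\xi)^{\mathsf T}d\nu_t, \tag{9}
$$
where $j_t=\mathbb E[\psi_tg_t\mid\mathcal G_t]$. Here $k_t=0$ for $i=0$, and $k_t=\mathbb E[\psi_te_t\mid\mathcal Y_t]$ for $i=1$.

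We apply Itô's formula to $-\rho_t(\xi)\log\rho_t(\xi)$, take expectations, and integrate over $\xi$. The following estimates justify this. The constants $K$ may depend on $\varepsilon$.

- Conditional Cauchy–Schwarz gives $|k_t|^2\le\rho_t\,\mathbb E[\psi_t|e_t|^2\mid\mathcal G_t]$. Since $\psi_t$ and $\rho_t(1+\log\rho_t)^2$ are bounded, the stochastic integral has mean zero. Also $\mathbb E\int|k_t|^2/\rho_t\,d\xi\le\mathbb E|e_t|^2$.
- Boundedness of $\rho_t$ and Jensen's inequality give $|\log\rho_t(\xi)|\le K(1+|\xi|+\mathbb E[|x_t|\mid\mathcal G_t])$. Moreover $|\nabla\log\rho_t|\le1/\varepsilon$.
- The fields $j_t$ and $\nabla\rho_t$, and their first derivatives in $\xi$, are bounded by $K\,\mathbb E[\psi_t(1+|g_t|)\mid\mathcal G_t]$.

As $x$ and $g$ have finite norm, the last two estimates permit Fubini's theorem and integration by parts in $\xi$. With $S^i_t=-\mathbb E\int\rho^i_t\log\rho^i_t\,d\xi$, the result is
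$$
\frac{S^i_T-S^i_0}{T}\ge-\langle f(x),q^i\rangle-\langle u,s^i\rangle+\frac12\|s^i\|^2-\frac i2\|e\|^2,\qquad i=0,1 .
$$

Let $p_0$ be the density of $x_0$. Then $S^i_0\ge-\log\sup p_0$. Conditioning reduces entropy, and a Gaussian maximises it for a given second moment. Thus $(S^i_T-S^i_0)/T\le\Delta_T+o(1)$, where
$$
\Delta_T=\frac1T\Big(\frac n2+\frac n2\log\frac{2\pi\,\mathbb E|x_T|^2}{n}+\log\sup p_0\Big).
$$
Admissibility gives $\limsup_{T\to\infty}\Delta_T\le0$. Using (7) and (8), we arrive at
$$
\begin{aligned}
\|s^0\|^2-2\langle u,s^0\rangle&\le2(\delta+\Delta_T)+o(1),\\
\|s^1\|^2-\|e\|^2&\le2(\delta+\Delta_T)+o(1).
\end{aligned} \tag{10}
$$

*Step 4: completion of squares.* Write $\sigma=\sigma(\tau)\in(0,1]$, and set
$$
V=\frac{\sigma+2\sigma^3}{1+\sigma^2},\qquad c=\frac{\sigma^4}{1+\sigma^2},\qquad a_1=h+Vs^0,\qquad a_2=u-\sigma Vs^0+\sigma^2s^1 .
$$
Then $\sigma a_1+a_2=(u+\sigma\hat h)+\sigma(e+\sigma s^1)$, and the two summands are orthogonal by (7). Cauchy–Schwarz and $\sigma\le1$ give
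$$
\|a_1\|^2+\|a_2\|^2\ge\frac{\|\sigma a_1+a_2\|^2}{1+\sigma^2}\ge\frac{\sigma^2}{1+\sigma^2}\|e+\sigma s^1\|^2\ge c\,\|e+\sigma s^1\|^2 .
$$
Expand the two ends using (7), together with $(1+\sigma^2)V-2\sigma^3=\sigma$ and $\sigma^4-c\sigma^2=c$. This yields
$$
\|z\|^2\ge-2V\langle h,s^0\rangle+2c\sigma\langle h,s^1\rangle-\sigma V\big(\|s^0\|^2-2\langle u,s^0\rangle\big)-c\big(\|s^1\|^2-\|e\|^2\big).
$$
Insert (8) and (10), note that $V>c\sigma$, and let $\varepsilon\to0$:
$$
\|z\|^2\ge2(V-c\sigma)\beta-2(\sigma V+c)(\delta+\Delta_T).
$$
Finally, $2\delta=\beta(1-\sigma^2)/\sigma$, so
$$
2(V-c\sigma)\beta-2(\sigma V+c)\delta=\beta(1+\sigma^2)\Big(V-\frac c\sigma\Big)=\beta(\sigma+\sigma^3).
$$
Letting $T\to\infty$ proves (a).

***The $H_\infty$ case:*** We may assume that $\gamma^*_{H_\infty}\le\sqrt2$. In this part, $(A,B,C)$ denotes a minimal realisation of the linearisation. The discarded modes have nonpositive real parts, so $\operatorname{tr}A\ge-\delta$. Also $\operatorname{tr}(CB)\ge\beta$.

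*Step 1: a test disturbance.* Take $0<T_1<T$ and square-integrable signals $v,\lambda$, and let
$$
\begin{aligned}
\dot\xi&=A\xi+Bv,&\xi(0)&=0,&&\text{on }[0,T_1],\\
-\dot\mu&=A^{\mathsf T}\mu+C^{\mathsf T}\lambda,&\mu(T)&=0,&&\text{on }[T_1,T].
\end{aligned}
$$
Define
$$
Q(v)=\int_0^{T_1}\big(\gamma^2|v|^2+(\gamma^2-1)|C\xi|^2\big)dt,\qquad
\tilde Q(\lambda)=\int_{T_1}^{T}\big(\gamma^2|\lambda|^2+(\gamma^2-1)|B^{\mathsf T}\mu|^2\big)dt .
$$
We claim that if some controller achieves the gain $\gamma>0$, then
$$
2\gamma\,\mu(T_1)^{\mathsf T}\xi(T_1)\le Q(v)+\tilde Q(\lambda). \tag{11}
$$

The gain inequality for $w=0$ shows that the controller maps $y=0$ to $u=0$. For small $\varepsilon$, choose the disturbance as follows. On $[0,T_1]$, let $w_u=\varepsilon v$, and let $w_y$ cancel the open-loop response of the process to this input. By causality and uniqueness, $y=u=0$ on this interval. On $(T_1,T]$, let $w_u=\varepsilon\gamma^{-1}B^{\mathsf T}\mu$ and $w_y=0$.

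The gain inequality forces $\|u\|_{L_2[0,T]}=O(\varepsilon)$. Let $\bar x$ be the state of $(A,B,C)$ driven from rest by the same input $u+w_u$. Grönwall's inequality and differentiability at $0$ give $x=O(\varepsilon)$ and $h(x)=C\bar x+o(\varepsilon)$, uniformly on $[0,T]$. Hence
$$
\int_{T_1}^T(|z|^2-\gamma^2|w|^2)\,dt\le\int_0^{T_1}(\gamma^2|w|^2-|z|^2)\,dt=\varepsilon^2Q(v)+o(\varepsilon^2).
$$
On the other hand, integrating the derivative of $\mu^{\mathsf T}\bar x$ and using $2a^{\mathsf T}b\le|a|^2+|b|^2$ gives
$$
\begin{aligned}
2\gamma\varepsilon^2\mu(T_1)^{\mathsf T}\xi(T_1)
&=\int_{T_1}^T\big(2\gamma\varepsilon\lambda^{\mathsf T}C\bar x-2\gamma\varepsilon\mu^{\mathsf T}Bu-2\varepsilon^2|B^{\mathsf T}\mu|^2\big)dt\\
&\le\int_{T_1}^T(|z|^2-\gamma^2|w|^2)\,dt+\varepsilon^2\tilde Q(\lambda)+o(\varepsilon^2).
\end{aligned}
$$
This proves (11). By continuity, (11) also holds for $\gamma=\gamma^*_{H_\infty}$, which we now fix. This value is positive, since (11) with $\gamma=0$ would force $C\xi\equiv0$ for every $v$, whereas $CB\ne0$.

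*Step 2: a trace inequality.* Taking $\lambda=0$ or $v=0$ in (11) shows that $Q$ and $\tilde Q$ are nonnegative. The inputs $v$, over all horizons and shifted to end at a common time, form a vector space. On this space $Q$ is a nonnegative quadratic form, and the final state is a surjective linear map. The infimum of $Q$ over inputs with final state $a$ is therefore a quadratic form $a^{\mathsf T}Ra$. The same construction for $\tilde Q$ gives a matrix $\tilde R$.

Appending a short constant input $v$ to a trajectory ending at $a$ shows that
$$2a^{\mathsf T}R(Aa+Bv)\le\gamma^2|v|^2+(\gamma^2-1)|Ca|^2 .$$
Maximising over $v$, and arguing likewise for $\tilde R$, gives
$$
\begin{aligned}
A^{\mathsf T}R+RA+\gamma^{-2}RBB^{\mathsf T}R+(1-\gamma^2)C^{\mathsf T}C&\preceq0,\\
A\tilde R+\tilde RA^{\mathsf T}+\gamma^{-2}\tilde RC^{\mathsf T}C\tilde R+(1-\gamma^2)BB^{\mathsf T}&\preceq0 .
\end{aligned} \tag{12}
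$$
By (11), $2\gamma b^{\mathsf T}a\le a^{\mathsf T}Ra+b^{\mathsf T}\tilde Rb$ for all $a,b$. Thus $R,\tilde R\succ0$. We may choose balanced coordinates in which $R=\tilde R=\operatorname{diag}(r_i)$, and then $r_i\ge\gamma$.

Let $b_i$ and $c_i$ be the lengths of the $i$th row of $B$ and the $i$th column of $C$. Put $\chi(r)=r/\gamma^2+(1-\gamma^2)/r$. This function is strictly increasing on $[\gamma,\infty)$, and $\chi(\gamma)=2/\gamma-\gamma\ge0$. Add the $i$th diagonal entries in (12), divide by $r_i$, and sum over $i$:
$$
4\delta\ge-4\operatorname{tr}A\ge\sum_i\chi(r_i)(b_i^2+c_i^2)\ge\chi(\gamma)\sum_i(b_i^2+c_i^2)\ge2\chi(\gamma)\beta . \tag{13}
$$
Hence $2/\gamma-\gamma\le2\tau$, that is, $\gamma\ge\Gamma(\tau)$. ∎

### Proof of Theorem 2

***The nonlinear case:*** Let $P=\nabla^2H(0)$. Expanding (6) at $0$ shows that the linearisation satisfies (5). It thus has no eigenvalue in the open right half-plane. Moreover $\operatorname{tr}(CB)=\operatorname{tr}(B^{\mathsf T}PB)>0$ and $\operatorname{tr}A=-\tau\operatorname{tr}(CB)$. Theorem 1(b) gives $\gamma^*_{H_\infty}\ge\Gamma(\tau)$.

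Now let $\gamma=\Gamma(\tau)$ and $u=-\gamma y$. Since $\dot H=h^{\mathsf T}(u+w_u)-\tau|h|^2$ and $\gamma^2+2\tau\gamma=2$,
$$
|z|^2-\gamma^2|w|^2+2\gamma\dot H=-|h-\gamma w_u|^2 .
$$
Integration gives the gain bound on the interval of existence. In particular, $u$ is square integrable up to any finite escape time, so by hypothesis there is none. This proves (b).

***Sufficiency of (5):*** Apply (b) with $H=\frac12x^{\mathsf T}Px$. The matrix $A-\gamma BC$ is Hurwitz by (5) and observability, so statement 2 follows.

For a minimal realisation, the squared optimal $H_2$ norm is [19]
$$
\operatorname{tr}(B^{\mathsf T}XB)+\operatorname{tr}(B^{\mathsf T}XYXB), \tag{14}
$$
where $X$ and $Y$ are the unique positive definite solutions of
$$
A^{\mathsf T}X+XA-XBB^{\mathsf T}X+C^{\mathsf T}C=0,\qquad AY+YA^{\mathsf T}-YC^{\mathsf T}CY+BB^{\mathsf T}=0. \tag{15}
$$
Under (5) these are $X=\sigma(\tau)P$ and $Y=\sigma(\tau)P^{-1}$. Then (14) equals $\beta\Phi(\tau)$, which is statement 1.

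***Necessity in the $H_2$ case:*** Choose coordinates with $X=Y=\operatorname{diag}(\sigma_i)$, and write $\sigma_i=\sigma(\tau_i)$ with $\tau_i\in\mathbb R$. Define $b_i,c_i$ as before. The diagonal entries of (15) give $b_i=c_i$ and $A_{ii}=-\tau_ib_i^2$. Put
$$\beta'=\sum_ib_i^2=\beta+\tfrac12\|B-C^{\mathsf T}\|_F^2 .$$
By Jensen's inequality and monotonicity of $\Phi$, the value (14) satisfies
$$
\sum_ib_i^2\,\Phi(\tau_i)\ge\beta'\Phi(\delta/\beta')\ge\beta'\Phi(\tau)\ge\beta\Phi(\tau).
$$
Equality forces $B=C^{\mathsf T}$, and $\tau_i=\tau$ whenever $b_i\ne0$. Thus $XB=\sigma(\tau)C^{\mathsf T}$, and the first equation in (15) gives (5) with $P=X/\sigma(\tau)$.

***Necessity in the $H_\infty$ case:*** Statement 2 and Theorem 1 give $\gamma:=\gamma^*_{H_\infty}=\Gamma(\tau)$, so (13) holds with equality throughout. Hence $r_i=\gamma$ whenever $b_i^2+c_i^2>0$, which gives $RB=\gamma B$ and $CR=\gamma C$. The two negative semidefinite matrices in (12) have zero diagonal, and so vanish.

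Both $BB^{\mathsf T}$ and $C^{\mathsf T}C$ are supported on the principal block $\{i:r_i=\gamma\}$. Subtracting the two equations on that block gives $BB^{\mathsf T}=C^{\mathsf T}C$. Therefore $(CB)^2=(CB)^{\mathsf T}CB=(B^{\mathsf T}B)^2$, and uniqueness of positive semidefinite square roots gives $CB=B^{\mathsf T}B$. It follows that $\|B-C^{\mathsf T}\|_F^2=0$. The first equation in (12) now gives (5) with $P=R/\gamma$. ∎

## III. Implications for power system control

We now apply these results without linearising the network. The weights and noise intensities are normalised as in [1].

### A. Applying Theorem 1 to nonlinear swing equation models

Consider $m$ generators, with inertias $M_k>0$ and damping coefficients $d_k\ge0$, coupled through a reduced network:
$$
\begin{aligned}
M_k\ddot\theta_k+d_k\dot\theta_k&=p_{\mathrm N,k}(\theta)+u_k+w_{u,k},\qquad y_k=\dot\theta_k+w_{y,k},\\
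p_{\mathrm N,k}(\theta)&=P_k-\sum_j\big(b_{kj}\sin(\theta_k-\theta_j)+g_{kj}\cos(\theta_k-\theta_j)\big).
\end{aligned} \tag{16}
$$
The injections $P_k$, susceptances $b_{kj}$ and conductances $g_{kj}$ are arbitrary constants. No condition is placed on connectivity or load angles. Define
$$
\bar d=\frac{\sum_kd_k/M_k}{\sum_k1/M_k},\qquad \bar p=\sup_\theta|p_{\mathrm N}(\theta)| .
$$

**Corollary 1.** For the model (16),
$$
\sqrt{\Phi(\bar d)\sum_k\frac1{M_k}}\ \le\ \gamma^*_{H_2}\ \le\ \sqrt{\sum_k\frac{\Phi(d_k)}{M_k}}+\sqrt5\,\bar p . \tag{17}
$$
If the model is started at an equilibrium, then $\gamma^*_{H_\infty}\ge\Gamma(\bar d)$.

*Proof.* With $x=(\theta,\dot\theta)$ we have $\ell=1$, $\operatorname{div}f=-\sum_kd_k/M_k$ and $\operatorname{div}(Bh)=\sum_k1/M_k$. The linearisation at any equilibrium is controllable. An unobservable eigenvector has zero frequency component, and hence eigenvalue zero. Theorem 1 gives both lower bounds.

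For the upper bound, let $\sigma_k=\sigma(d_k)$ and apply
$$
u_k=-\frac{\sigma_k^2}{M_ks+d_k+2\sigma_k}\,y_k . \tag{18}
$$
This is the $H_2$ optimal controller obtained from (15) for the isolated machine $1/(M_ks+d_k)$. Its squared cost on that machine is $\Phi(d_k)/M_k$. Regard $p_{\mathrm N,k}$ as an extra input to this stable linear loop. With $a_k=d_k+\sigma_k=\sqrt{1+d_k^2}$, the transfer function from $p_{\mathrm N,k}$ to $(\dot\theta_k,u_k)$ is
$$
\frac1{(M_ks+a_k)^2}\begin{bmatrix}M_ks+a_k+\sigma_k\\-\sigma_k^2\end{bmatrix}.
$$
Its $H_\infty$ norm is at most $\sqrt5$, because $\sigma_k\le1\le a_k$. Superposition and Minkowski's inequality give the upper bound in (17).

The closed loop is globally Lipschitz, the frequencies have bounded second moments, and $\mathbb E|\theta_T|^2=O(T^2)$. The controller is therefore admissible. ∎

### B. The impact of losses and low inertia

*Line losses:* The lower bound in (17) contains no line parameters. Without machine damping it equals $\sqrt{2\sum_k1/M_k}$, the expression obtained in [1]. Neither line resistance nor the nonlinearity of the power flows allows an admissible controller to do better.

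*Damping:* The lower bound depends on damping through $\bar d$, which gives the most weight to the lightest machines. If $M_1\to0$ with all other data fixed, then $\bar d\to d_1$, and (17) gives the exact asymptotic relation
$$M_1(\gamma^*_{H_2})^2\to\Phi(d_1).$$
Damping at the other machines has no effect on this leading term.

*Voltage dynamics:* Lindberg and Pates ask how their formula changes for more detailed models. One answer is obtained by multiplying the line terms in (16) by voltages $E_kE_j$ that obey the flux-decay equations
$$
T_k\dot E_k=E_{\mathrm f,k}-E_k+X_k\sum_jE_j\big(b_{kj}\cos(\theta_k-\theta_j)-g_{kj}\sin(\theta_k-\theta_j)\big).
$$
Here $T_k>0$, $X_k\ge0$, $b_{kk}\le0$, and the field voltages $E_{\mathrm f,k}$ are constant. Theorem 1(a) applies with $\ell=3$ and
$$
\beta=\sum_k\frac1{M_k},\qquad \delta=\sum_k\frac{d_k}{M_k}+\sum_k\frac{1+X_k|b_{kk}|}{T_k}.
$$
Since $-4\le\Phi'<0$ on $[0,\infty)$, the voltage dynamics reduce the lower bound on $(\gamma^*_{H_2})^2$ by at most four times the last sum. This amount does not depend on the inertias.

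### C. Near-optimal control structures

The controller (18) is decentralised, has first order at each machine, and uses no network data. When all the $d_k$ are equal, the two square roots in (17) coincide. Its performance is then within $\sqrt5\,\bar p$ of the best achievable by centralised nonlinear control. This constant is crude, but it is independent of the inertias, so the relative gap vanishes as $\sum_k1/M_k\to\infty$.

## IV. Conclusions

Under the hypotheses of Theorem 1, the rate of volume contraction and the high-frequency gain impose sharp lower bounds on $H_2$ and $H_\infty$ performance, for nonlinear processes and nonlinear controllers. The strictly proper lossless systems of [1] are the linear equality cases at zero contraction. The $H_\infty$ value remains exact for the nonlinear systems of Theorem 2(b). For nonlinear processes the $H_2$ result is a lower bound, which is asymptotically exact for the swing equations as one inertia tends to zero. We have not determined when it is attained by a nonlinear process.

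## References

[1] J. Lindberg and R. Pates, "Fundamental limitations on the control of lossless systems," arXiv:2206.11636, 2022.

[2] M. Bucolo, A. Buscarino, L. Fortuna and M. Frasca, "LQG control of linear lossless positive-real systems: the continuous-time and discrete-time cases," *Int. J. Dynamics and Control*, vol. 10, pp. 1075–1083, 2022.

[3] R. Pates, "Passive and reciprocal networks: from simple models to simple optimal controllers," arXiv:2201.12228, 2022.

[4] J. Lindberg and R. Pates, "On the $H_2$ optimal control of uniformly damped mass-spring systems" (cited from memory).

[5] S. Fang and Q. Zhu, "Fundamental limits of controlled stochastic dynamical systems: an information-theoretic approach," arXiv:2012.12174, 2020.

[6] N. Wan, D. Li and N. Hovakimyan, "An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships," arXiv:2201.00995, 2022.

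[7] V. Pacelli and E. A. Theodorou, "Fundamental limits for sensor-based control via the Gibbs variational principle," arXiv:2603.18454, 2026.

[8] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*, Springer, 1984.

[9] S. K. Mitter and N. J. Newton, "Information and entropy flow in the Kalman–Bucy filter," *J. Stat. Phys.*, vol. 118, 2005.

[10] J. M. Horowitz and H. Sandberg, "Second-law-like inequalities with information and their interpretations," *New J. Phys.*, vol. 16, 125007, 2014.

[11] R. J. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces," *Invent. Math.*, vol. 98, 1989.

[12] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[13] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

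[14] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[15] E. A. Jonckheere and L. M. Silverman, "A new set of invariants for linear systems: application to reduced order compensator design," *IEEE Trans. Automat. Control*, vol. 28, 1983.

[16] D. Mustafa and K. Glover, "Controller reduction by $H_\infty$-balanced truncation," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[17] M. Fujisaki, G. Kallianpur and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka J. Math.*, vol. 9, 1972.

[18] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[19] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Automat. Control*, vol. 34, 1989.
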